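# No-Regret Learning under Non-Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker must keep the empirical frequency of his actions in a legal set, with probability one and at all times after a fixed grace period. He wants to have no regret with respect to every legal stationary strategy. Du and Lehrer showed how to do this for convex legal sets, and asked what happens without convexity. We show that the answer is governed by the edges of the convex hull. Suppose that the legal set is given by quotas and a polyhedral tolerance region of small size $\lambda$. (i) If the region contains the edges of its convex hull, no-regret is attainable in every decision problem, at the optimal rate $T^{-1/2}$. (ii) If it does not, the worst-case regret is of exact order $\lambda^2$ when the vertices of the hull lie in one connected component, and of exact order $\lambda$ otherwise. The edge condition is necessary for every legal set. With a margin, it is sufficient for tight constraints of arbitrary shape. When the adversary monitors $j$ generic statistics of the play, faces of dimension $j+1$ take the place of edges. When he observes the actions, convexity is necessary.

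**JEL classification.** C61, C73, D81, D83

**Keywords.** constrained no-regret, non-convex constraints, one-skeleton, imperfect monitoring, on-line learning

## 1 Introduction

In no-regret learning a decision maker (DM) repeatedly chooses an action, an adversary chooses a state, and the pair determines a payoff. The DM has no prior over the states. He wants to earn, in the long run, as much as the best strategy in a given set of alternatives. Du and Lehrer [6] added a hard requirement: after a deterministic grace period, the empirical frequency of the actions must never leave a *legal set*. For convex legal sets with non-empty interior, they showed that the DM can still compete with every legal mixed action. They asked which alternatives are plausible when the legal set is not convex, and whether a no-regret strategy then exists.

Rules that contain the word "or" are typically not convex. A fund may have to stay close to an index and yet differ from it noticeably in at least one holding. A buyer may have to give each supplier either a token share of his orders or a substantial one.

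At first sight such rules make learning impossible. The payoff of a mixed action is linear, so competing with the legal set is the same as competing with its convex hull. A standard algorithm will then lead the frequency through the illegal part of the hull. Every such point is the mean of a lottery over legal points, but the DM cannot redraw this lottery as he learns, because his frequency moves by only $O(1/t)$ in round $t$.

We show that this intuition is correct when the adversary observes the actions. It fails in the model of [6], where the sequence of states is arbitrary but fixed. There the DM can compete with the entire hull while his realized frequency stays next to its *edges*, and he cannot do without any part of an edge. For tight polyhedral constraints this gives a necessary and sufficient condition for no-regret, and we find the exact order of the regret when the condition fails. Tightness means that the legal frequencies vary little compared with the effect of a single action. Some assumption of this kind is unavoidable (Remark 2).

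The proof separates learning from compliance. An ordinary algorithm runs on the convex hull. Its recommendations are passed to a *tracker*: a random point that moves slowly inside the legal set, and whose expectation follows the average recommendation. Most of the work lies in constructing trackers.

### 1.1 Related literature

No-regret learning goes back to Hannan [11] and Blackwell [4]. Mannor *et al.* [14], Bernstein and Shimkin [3] and Castiglioni *et al.* [5] study convex long-run constraints that may be violated by a vanishing amount.

The closest papers are [6] and Fournier *et al.* [8]. The latter characterize when a set can be approached while the average payoff stays in an open convex set, and obtain the rate $T^{-1/2}$. For non-convex constraints they give sufficient conditions and examples. Hou [12] and Spinat [16] characterize non-convex approachable sets. These results concern realized averages in a given game. Our problem combines a constraint on realized play with an objective in expectation, and Theorem 4 shows that the answer depends on what the adversary observes.

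Several of our tools are borrowed. Moving to a random endpoint of a segment while preserving the mean is the basic step of dependent rounding [9]. Lemma 4 is a version of the loop lemma of convex integration [10]. Lemma 7 combines two classical ideas, paths in the one-skeleton [13] and the comparison of caps with Macbeath regions [7].

### 1.2 The structure of the paper

Section 2 presents the model and an example. Section 3 reduces learning to tracking. Section 4 proves the main theorem. Section 5 treats curved shapes, informed adversaries and arbitrary legal sets. Section 6 concludes. Lemmas not proved in the text are proved in the Appendix.

## 2 The Model

### 2.1 A dynamic decision problem

Fix a finite set $A$ of actions. A *decision problem* consists of a finite set $B$ of states and a payoff function $f:A\times B\to[0,1]$, extended linearly to $\mathbb R^A$. In round $t$ the DM chooses $a_t$, possibly using private randomization. The adversary simultaneously chooses $b_t$, which the DM then observes. We write $\bar a^T\in\Delta(A)$ for the empirical frequency of $a_1,\dots,a_T$, and $|\cdot|$ for the Euclidean norm.

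Given a compact legal set $K\subseteq\Delta(A)$, the regret is
$$R_T=\max_{p\in K}\frac1T\sum_{t=1}^T\big(f(p,b_t)-f(a_t,b_t)\big).$$

**Definition 1.** *A strategy is* legal *if there is a deterministic $T_0$ such that, whatever the states, $\bar a^T\in K$ for all $T\ge T_0$ with probability one. It is* constrained no-regret *if in addition $\limsup_T\mathbb ER_T\le0$ whatever the adversary does.*

Our sign is opposite to that of [6]. A legal strategy pays a bounded total penalty, so a constrained no-regret strategy has no regret in the sense of [6] for every penalty function. Conversely, their definition forces a grace period along each fixed sequence of states. This is all that our lower bounds for fixed sequences use.

If $K$ has at least two points, the rate $T^{-1/2}$ cannot be improved. With independent fair $0$–$1$ payoffs every strategy earns $1/2$ in expectation, while the best alternative earns $1/2+\Omega(T^{-1/2})$.

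#### 2.1.1 Non-convex constraints

Let $\mathbf C$ be an $L\times|A|$ matrix with columns $\mathbf C_a$, and let $\mathbf w\in\mathbb R^L$ be a vector of quotas. In place of the inequalities $\mathbf Cp\le\mathbf w$ of [6] we take
$$K=\{p\in\Delta(A);\ \mathbf Cp\in\mathbf w+\lambda Q\}.$$
The *shape* $Q$ is a non-empty compact subset of the unit ball of $\mathbb R^L$, and $\lambda>0$ is the *tolerance*. We denote
$$P=\operatorname{conv}Q,\qquad g(p)=(\mathbf Cp-\mathbf w)/\lambda,\qquad g_t=g(\bar a^t).$$
The constraint thus reads $g_t\in Q$. Except in Section 5.3, we make two regularity assumptions.

- *The quotas are generic:* $\mathbf w$ lies in the convex hull of the columns of $\mathbf C$, but not in that of any $L$ of them.
- *The shape is solid:* there are a Lipschitz map $\nu:Q\to\mathbb R^L$ and $s_0>0$ such that, for all $x\in Q$ and $0<s\le s_0$, the closed ball of radius $s$ around $x+s\nu(x)$ lies in $Q$.

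The first assumption holds for almost every feasible $\mathbf w$. The second plays the role of the non-empty interior in [6]. It holds for every compact Lipschitz domain, as one sees by combining local inward directions with a partition of unity.

The *skeleton* $\operatorname{skel}(P)$ is the union of the faces of $P$ of dimension at most one. For a polytope it is the union of the edges. We count $P$ as an exposed face of itself.

#### 2.1.2 What the adversary observes

Unless stated otherwise the adversary is *oblivious*, as in [6]: he fixes a sequence of states.

We also consider an adversary who observes, after round $t$, only a signal from a finite set, whose distribution is an affine function of $\mathbf C_{a_t}$. When $\mathbf C$ is injective on $\Delta(A)$, every finite signal about the action has this form. Let $N\subseteq\mathbb R^L$ be the kernel of the linear part of this function. It consists of the directions that the adversary cannot detect. We set $N=\mathbb R^L$ for an oblivious adversary, and $N=\{0\}$ for one who observes the actions. The orthogonal projection onto $N^\perp$ is denoted by $\pi$.

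For the adversary under consideration, the *optimal regret* is
$$\rho(\lambda)=\sup_{(B,f)}\ \inf_{\text{legal strategies}}\ \sup_{\text{adversary}}\ \limsup_{T\to\infty}\mathbb ER_T .$$

### 2.2 An illustrative example

Let $A=\{1,2,3\}$, $\mathbf Cp=(p_1,p_2)$ and $\mathbf w=(\frac13,\frac13)$. Consider the square frame
$$Q=\{x;\ \tfrac14\le\|x\|_\infty\le\tfrac12\}.$$
Each of the first two actions must be within $\lambda/2$ of its quota, and at least one of them must miss its quota by $\lambda/4$ or more.

Theorem 2 shows that no-regret is attainable for small $\lambda$. If a narrow slit is cut through one side of the frame, the optimal regret becomes $\Theta(\lambda^2)$, although the legal set is still connected. A second slit, through the opposite side, raises it to $\Theta(\lambda)$. All three sets have the same convex hull, and therefore the same benchmark.

## 3 Trackers and no-regret strategies

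We use the following property of online gradient descent.

**Theorem 1.** [17] *Let $X$ be a non-empty compact convex set in a Euclidean space, and let $M>0$. There is a deterministic rule that selects $x_t\in X$ as a function of $u_1,\dots,u_{t-1}$ such that*
$$\max_{x\in X}\sum_{t\le T}\langle u_t,x-x_t\rangle\le O(\sqrt T),$$
*uniformly over sequences with $|u_t|\le M$.*

The first lemma lets the DM adjust the constrained statistics of a mixed action in a linear way.

**Lemma 1.** *There is $r>0$, depending only on $(\mathbf C,\mathbf w)$, with the following property. For every $p\in\Delta(A)$ with $|\mathbf Cp-\mathbf w|\le r$, there is a linear map $J_p:\mathbb R^L\to\mathbb R^A$ such that $\mathbf CJ_py=y$, and $p+J_py\in\Delta(A)$ whenever $|y|\le r$. In particular, $\|J_py\|_1\le2|y|/r$.*

From now on $\lambda\le r$. Then $g(\Delta(A))$ contains the unit ball, and $g(K)=Q$.

The second lemma turns mixed actions $q_t$, which may depend on the past, into pure ones. Let $Z_t=\sum_{s\le t}(\mathbb 1_{a_s}-q_s)$, and fix non-decreasing thresholds $\theta_t\ge0$. The *rounding rule* draws $a$ from $q_t$ and plays it, unless $Z_{t-1}(a)>\theta_t$. In that case it makes a *replacement*: it plays an action $a'$ with $Z_{t-1}(a')\le0$.

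**Lemma 2.** *The rounding rule guarantees $\|Z_t\|_1\le2|A|(\theta_t+1)$. If $\theta_t=\sqrt t$, the expected number of replacements up to time $T$ is at most $5\sqrt T$.*

**Definition 2.** *Let $X\subseteq P$ be non-empty, compact and convex. A* tracker from $X$ to $Q$ with speed $S$ *is a randomized procedure that reads inputs $x_1,x_2,\ldots\in X$. From a fixed time $t_0$ on, after reading $x_t$, it outputs a point $z_t\in Q$. For every fixed input sequence and every $t>t_0$, the deviation*
$$\xi_t=tz_t-(t-1)z_{t-1}-x_t$$
*must satisfy $|\xi_t|\le S$ and $\mathbb E\xi_t=0$.*

**Lemma 3.** *Suppose there is a tracker from $X$ to $Q$ with speed $S\le r/(2\lambda)$. Then in every decision problem there is a legal strategy whose expected regret with respect to $g^{-1}(X)\subseteq\Delta(A)$ is at most $O(T^{-1/2})$, uniformly over sequences of states.*

*Proof.* Apply Theorem 1 on $g^{-1}(X)$ to obtain mixed actions $p_t$, and feed $x_t=g(p_t)$ to the tracker. Define the inward correction $e_t=c\sqrt t\,\nu(z_t)$, where $c$ is chosen below. Since $|z_t-z_{t-1}|\le(S+2)/t$, we have $|e_t-e_{t-1}|=O(t^{-1/2})$. This is at most $r/(2\lambda)$ after a deterministic time $t_1\ge t_0$. Put $q_t=p_t$ for $t\le t_1$, and afterwards
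$$q_t=p_t+\lambda J_{p_t}(\xi_t+e_t-e_{t-1}).\tag{1}$$
By Lemma 1, $q_t\in\Delta(A)$. The DM applies the rounding rule with $\theta_t=\sqrt t$.

Summing Eq. (1) gives $\sum_{s\le t}g(q_s)=tz_t+e_t+O(1)$. By Lemma 2, rounding changes this sum by at most $c_0\sqrt t$, where $c_0$ does not depend on $c$. Take $c=c_0+1$. After a deterministic time, $g_t$ is within $c/\sqrt t$ of $z_t+(c/\sqrt t)\nu(z_t)$. Since $Q$ is solid, the strategy is legal.

For a fixed sequence of states the $p_t$ are deterministic. Hence $\mathbb E\xi_t=0$ implies $\mathbb Ef(q_t,b_t)=f(p_t,b_t)+O(t^{-1/2})$. Replacements cost at most $5\sqrt T$ in expectation, and Theorem 1 completes the proof. □

## 4 Existence of a constrained no-regret strategy

For polyhedral shapes there are exactly three regimes.

**Theorem 2.** *Let $Q$ be a finite union of polytopes. There is $\lambda_0>0$ such that the following hold for $\lambda\le\lambda_0$.*

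*(i) If $Q$ contains every edge of $P$, then every decision problem has a legal strategy with $\mathbb ER_T\le O(T^{-1/2})$. In particular, $\rho(\lambda)=0$.*

*(ii) If $Q$ misses a point of an edge, but one component of $Q$ contains all the vertices of $P$, then $\rho(\lambda)=\Theta(\lambda^2)$.*

*(iii) If no component of $Q$ contains all the vertices of $P$, then $\rho(\lambda)=\Theta(\lambda)$.*

The constants in (ii) and (iii) depend only on $\mathbf C$, $\mathbf w$ and $Q$. Part (ii) rests on two lemmas. The first says that connectedness suffices for a slightly smaller set of alternatives.

**Lemma 4.** *Let $Q$ be a finite union of polytopes, one component of which contains all the vertices of $P$. There are $x^*\in P$ and $c>0$ such that, for every $\delta\in(0,1)$, there is a tracker from $(1-\delta)P+\delta x^*$ to $Q$ with speed $c/\delta$.*

The second holds for every shape and for every adversary of Section 2.1.2.

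**Lemma 5.** *Let $F$ be an exposed face of $P$ and let $x_0\in F$. Suppose that $I=F\cap(x_0+N)$ is a point or a segment, and that $I\not\subseteq Q$. Then there is $c>0$ such that $\rho(\lambda)\ge c\lambda^2$ for all $\lambda\le r$.*

### 4.1 The main idea of the proof

One might try to draw, once and for all, a continuous map $\Gamma:P\to Q$ with $\mathbb E\Gamma(x)=x$, and apply it to the average input. This is impossible unless $Q=P$. Unbiasedness forces $\Gamma$ to map every face into itself almost surely, and a continuous map with this property is onto.

We use instead a point that keeps drawing new lotteries. At a vertex, it can move its expectation towards any point of $P$ by stepping onto a random edge. In the middle of an edge it has lost this ability. It can regain it by sliding to a random endpoint, but while it slides its expectation stands still and falls behind the input.

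The remedy is to toss a coin between two timetables. While one of them slides, the other follows the input at double speed. Then the first catches up, the second gives back its lead, and they exchange roles. Their average is exactly right at every moment.

For the lower bound, the adversary rewards the DM for being near the incomplete edge, and slightly favors first one endpoint and then the other. The DM has to go around the gap. This takes a fraction of order $\lambda$ of the time, during which he loses a payoff of order $\lambda$.

### 4.2 The proof of Theorem 2

**Part (i).** We construct a tracker from $P$ to $\operatorname{skel}(P)$. Let $V$ be the set of vertices, and write $\beta(m)=\sum_{u\in V}m(u)u$ for $m\in\mathbb R^V$.

*Leaving a vertex.* The edges at a vertex $v$ generate a cone that contains $P-v$. Hence there are an integer $\kappa\ge1$ and numbers $\alpha_{vv'}(u)\in[0,\kappa]$ such that, when $v'$ is a uniformly drawn neighbor of $v$,
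$$\mathbb E\big[\alpha_{vv'}(u)(v'-v)\big]=u-v\qquad\text{for all }u,v\in V.$$
For $m\ge0$ of total mass $s\le1/\kappa$, define
$$\Phi_{vv'}(m)=v+\sum_{u\in V}m(u)\alpha_{vv'}(u)(v'-v).$$
This point lies on the edge $[v,v']$, and is $2\kappa$-Lipschitz in $m$ for the $\ell_1$ norm. Moreover,
$$\mathbb E[\Phi_{vv'}(m)\mid v]=(1-s)v+\beta(m).\tag{2}$$

*The intervals.* Represent each input as the barycenter of a distribution on $V$, and let $\mu_t$ be the average of the first $t$ distributions. Thus $\beta(\mu_t)$ is the average input. Set
$$\tau_0=12\kappa,\qquad n_k=\lceil\tau_k/(12\kappa)\rceil,\qquad\tau_{k+1}=\tau_k+2n_k.$$
The $k$-th interval is $[\tau_k,\tau_{k+1}]$. Since $\tau_{k+1}\le(1+\frac1{3\kappa})\tau_k$, throughout this interval
$$\mu_t\ge\big(1-\tfrac1{3\kappa}\big)\mu_{\tau_k}\ \text{ coordinatewise},\qquad\|\mu_t-\mu_{\tau_k}\|_1\le\frac{4n_k}t,\qquad t\le16\kappa n_k.\tag{3}$$

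*The two timetables.* In the $k$-th interval let $\phi_t=\max\{0,(t-\tau_k)/n_k-1\}$. It vanishes in the first half and rises to $1$ in the second. For $i\in\{0,1\}$ define
$$\mu^i_t=\begin{cases}\mu_{\tau_k}+\phi_t(\mu_t-\mu_{\tau_k}),&k\equiv i\pmod2,\\ \mu_{\tau_k}+(2-\phi_t)(\mu_t-\mu_{\tau_k}),&\text{otherwise.}\end{cases}$$
Both vectors equal $\mu_t$ at the ends of every interval, and their average is always $\mu_t$. From $\|\mu_t-\mu_{t-1}\|_1\le2/t$ and Eq. (3) we get
$$\|\mu^i_t-\mu^i_{t-1}\|_1\le8/t.\tag{4}$$

*The tracker.* Draw $i$ by a fair coin, and let $z_{\tau_i}$ be a vertex drawn from $\mu_{\tau_i}$. The tracker works in cycles $[\tau_k,\tau_{k+2}]$ with $k\equiv i\pmod 2$. Suppose that at the start of a cycle $z_{\tau_k}$ is on an edge and has mean $\beta(\mu_{\tau_k})$, conditionally on $i$.

Draw an endpoint $v$ of this edge, with conditional mean $z_{\tau_k}$. During the first $n_k$ rounds move to $v$ at constant speed. In these rounds the mean remains $\beta(\mu_{\tau_k})=\beta(\mu^i_t)$. Next draw a uniform neighbor $v'$ of $v$, and for the rest of the cycle put
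$$z_t=\Phi_{vv'}(m_t),\qquad m_t=\mu^i_t-(1-s_t)\mu_{\tau_k},$$
where $s_t=\phi_t/\kappa$ in interval $k$ and $s_t=1/\kappa$ in interval $k+1$. The vector $m_t$ starts at $0$ and has total mass $s_t$.

We check that $m_t\ge0$. In interval $k$, Eq. (3) gives $\mu^i_t\ge(1-\frac{\phi_t}{3\kappa})\mu_{\tau_k}$. In interval $k+1$ it gives
$$\mu^i_t\ge\big(1-\tfrac2{3\kappa}\big)\mu_{\tau_{k+1}}\ge\big(1-\tfrac1\kappa\big)\mu_{\tau_k}.$$
Hence $z_t$ is on an edge, and by Eq. (2),
$$\mathbb E[z_t\mid i]=(1-s_t)\beta(\mu_{\tau_k})+\beta(m_t)=\beta(\mu^i_t).$$
In particular, the next cycle starts as required. Averaging over $i$ gives $\mathbb Ez_t=\beta(\mu_t)$ for $t\ge\tau_1$. Therefore $\mathbb E\xi_t=0$ for $t>\tau_1$.

*The speed.* While sliding, $|z_t-z_{t-1}|\le2/n_k\le32\kappa/t$. Afterwards $|s_t-s_{t-1}|\le16/t$ by Eq. (3), so Eq. (4) gives $|z_t-z_{t-1}|\le48\kappa/t$. Thus
$$|\xi_t|\le t|z_t-z_{t-1}|+|z_{t-1}-x_t|\le50\kappa.$$
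Since $K\subseteq g^{-1}(P)$, Lemma 3 proves (i) for all $\lambda\le r/(100\kappa)$.

**Part (ii).** The lower bound is Lemma 5, with $F$ the incomplete edge. For the upper bound apply Lemma 4 with $\delta=2c\lambda/r$. By Lemma 3, the DM can legally compete with $g^{-1}((1-\delta)P+\delta x^*)$. For small $\lambda$ and every $p\in K$, this set contains
$$p+\lambda\delta J_p(x^*-g(p)),$$
whose $\ell_1$ distance from $p$ is at most $4\lambda\delta/r$. Hence $\rho(\lambda)=O(\lambda^2)$.

**Part (iii).** For $x^*\in Q$, the constant output is a tracker from $\{x^*\}$ to $Q$ with speed $0$. The preceding argument with $\delta=1$ gives $\rho(\lambda)=O(\lambda)$.

For the lower bound, let $v$ and $u$ be vertices in different components. Let $h_v$ and $h_u$ be affine functions that are non-negative on $P$ and vanish there only at $v$ and at $u$, respectively. Take $B=\{-\nabla h_v,-\nabla h_u\}$ and
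$$f(a,b)=\tfrac12+c_1\lambda\langle b,g(a)\rangle,\tag{5}$$
where $c_1>0$ is independent of $\lambda$ and keeps $f$ in $[0,1]$. The adversary alternates between the two states in blocks, and the ratio of each block's length to the preceding time tends to infinity. At the ends of the blocks of the first state, $\mathbb ER_t\ge c_1\lambda\,\mathbb Eh_v(g_t)-o(1)$. The analogous bound holds for the second state.

The components are at positive distance from each other, and $|g_t-g_{t-1}|\to0$ uniformly. Under a legal strategy, the component of $g_t$ is therefore constant after a deterministic time. One of the two vertices, say $v$, lies outside it with probability at least $1/2$. On $Q$, the function $h_v$ is bounded away from zero outside the component of $v$. Hence $\rho(\lambda)=\Omega(\lambda)$. □

## 5 Curved shapes, informed adversaries and general legal sets

The next two theorems use a second kind of tracker. For $W\subseteq P$ write $W_\delta=(1-\delta)W+\delta P$. A *splitting* of $z\in P$ is a lottery over finitely many paths $Y:[0,1]\to P$ such that $Y(0)=z$ and $\mathbb EY(s)=z$ for all $s$.

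**Lemma 6.** *Let $W,U\subseteq P$ be non-empty and let $\delta\in(0,1)$. Suppose that every $z\in W_\delta$ has a splitting whose paths are $\Lambda$-Lipschitz, stay in $U$ and end in $W$. Then there is a tracker from $P$ to $U_\delta$ with speed $2\Lambda/\delta$.*

*Proof.* Let $\tau_0=\lceil1/\delta\rceil$, $n_k=\lfloor\delta\tau_k\rfloor$ and $\tau_{k+1}=\tau_k+n_k$. Start at any $z_{\tau_0}\in W$. At time $\tau_k$ draw a path $Y_k$ from the splitting of $z_{\tau_k}$, and for $\tau_k<t\le\tau_{k+1}$ put
$$tz_t=\tau_kY_k\Big(\frac{t-\tau_k}{n_k}\Big)+\sum_{\tau_k<s\le t}x_s.\tag{6}$$
The new inputs have weight at most $\delta$, so $z_t\in U_\delta$ and $z_{\tau_{k+1}}\in W_\delta$. The deviation $\xi_t$ is $\tau_k$ times an increment of $Y_k$. It has mean zero and norm at most $\Lambda\tau_k/n_k\le2\Lambda/\delta$. □

### 5.1 Curved shapes

The skeleton remains decisive for arbitrary shapes. With a margin, the required tolerance does not depend on the shape.

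**Theorem 3.** *(i) If $\operatorname{skel}(P)\not\subseteq Q$, there is $c>0$ such that $\rho(\lambda)\ge c\lambda^2$ for all $\lambda\le r$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $c(L,\varepsilon)>0$ with the following property. If $Q$ contains all points of $P$ within distance $\varepsilon$ of $\operatorname{skel}(P)$, and $\lambda\le c(L,\varepsilon)r$, then every decision problem has a legal strategy with $\mathbb ER_T\le O(T^{-1/2})$.*

For (ii) we send a small probability mass along the skeleton, while the remaining mass makes a small opposite move. The next lemma provides a route for which the opposite move stays in $P$.

**Lemma 7.** *Let $v,u$ be extreme points of $P$, let $m=(v+u)/2$, and let*
$$D=\{x\in P;\ (3L+3)m-x\in(3L+2)P\}.$$
*For every $\eta>0$ there is a finite chain of points of $D\cap\operatorname{skel}(P)$ from $v$ to $u$, with steps of length at most $\eta$.*

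*Proof of Theorem 3.* (i) By Asplund's theorem [2], every point of a face of dimension at most $k$ is a limit of points of exposed faces of dimension at most $k$. Since $Q$ is closed, it misses a point of an exposed face of dimension at most one. Apply Lemma 5.

(ii) Put $\eta=\varepsilon/5$ and $\delta=2\eta/(3L+3)$, and define $\eta'$ by $(1-\delta)(1-\eta')=1-\eta$. Let
$$W=(1-\eta')\operatorname{ext}P+\eta'P,\qquad\text{so that}\qquad W_\delta=(1-\eta)\operatorname{ext}P+\eta P.$$
We split $z=(1-\eta)v+\eta x\in W_\delta$ in two stages. First draw an extreme point $u$ from a finite lottery with mean $x$, and move straight to $z'=(1-\eta)v+\eta u$.

For the second stage take a shortest chain in Lemma 7. Its non-consecutive points are more than $\eta$ apart, so their number is bounded in terms of $L$ and $\eta$. Let $\gamma$ be the polygonal path that goes from $z'$ to $v$ and then along the chain to $u$. It stays in the convex set $D$. With probability $\delta$ follow $\gamma$, and otherwise follow
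$$\gamma^*=\frac{z'-\delta\gamma}{1-\delta}.$$
The mean remains $z'$. Moreover,
$$z'-\delta\gamma=(1-2\eta)v+\delta\big((3L+3)m-\gamma\big)\in(1-2\eta)v+(2\eta-\delta)P.$$
Thus $\gamma^*$ stays in $P$, within $4\eta$ of $v$. The two paths end at $u$ and at $(1-\eta')v+\eta'u$, and both points are in $W$.

All these paths stay within $4\eta$ of the skeleton, and their lengths are bounded in terms of $L$ and $\varepsilon$. Lemma 6 gives a tracker whose speed is bounded in the same terms. It stays in $P$, within $4\eta+2\delta\le\varepsilon$ of the skeleton. Apply Lemma 3. □

### 5.2 Informed adversaries

When $P$ is a polytope, let $\operatorname{skel}_N(P)$ be the union of the faces whose direction space meets $N$ in dimension at most one. If the adversary monitors $j$ generic statistics, that is, if $N$ is a generic subspace of codimension $j$, these are the faces of dimension at most $j+1$.

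**Theorem 4.** *(i) If the adversary observes the actions, every decision problem has a constrained no-regret strategy if and only if $Q$ is convex.*

*(ii) Let $P$ be a polytope, and let the adversary observe signals with kernel $N$. If $\operatorname{skel}_N(P)\not\subseteq Q$, then $\rho(\lambda)>0$. If $Q$ contains a neighborhood of $\operatorname{skel}_N(P)$ in $P$, then for all small $\lambda$ every decision problem has a legal strategy with $\mathbb ER_T\le O(\sqrt{\log T/T})$.*

For instance, a hollow three-dimensional cube permits learning when the adversary monitors one coordinate, but not when he monitors two.

*Proof.* Both negative statements follow from Lemma 5, with $F=P$ in (i). If $Q$ is convex, the average input is a tracker with $\xi_t=0$. The proof of Lemma 3 then applies against any adversary. It remains to prove the last statement. Suppose that $Q$ contains all points of $P$ within $\varepsilon$ of $\operatorname{skel}_N(P)$.

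*The tracker.* Let $W$ be the union of the faces whose direction space meets $N$ only at $0$. For each slice $P\cap(z+N)$, the vertices lie in $W$ and the edges lie in $\operatorname{skel}_N(P)$.

Fix $x\in W$ and a face $F\ni x$ of the kind that defines $W$. Let $h$ be affine and non-negative on $P$, vanishing there exactly on $F$. For $z\in P$ consider the polytope
$$P_z=\{y\in P\cap(z+N);\ h(y)\le h(z)\}.$$
It contains $z$. It is cut from the slice by one half-space, so its vertices lie in the skeleton of the slice. As $z\to x$, it shrinks to $F\cap(x+N)=\{x\}$.

Since $W$ is compact, there is a small $\delta\le\varepsilon/8$ such that every $z\in W_\delta$ has such a polytope of diameter at most $\varepsilon/4$. Split $z$ by moving straight to a random vertex of $P_z$, and then along an edge to a random vertex of the slice, preserving the mean both times. Lemma 6 yields a tracker that stays within $\varepsilon/2$ of $\operatorname{skel}_N(P)$ and whose paths $Y_k$ move only in directions of $N$.

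*The strategy.* For small $\lambda$, use the strategy of Lemma 3, with $t_1$ the start of an interval and with two changes.

First, take a ball in $P$ with center $x_0$ and radius $r_0$, and set $e_t=c\sqrt{t\log t}\,(x_0-z_t)/r_0$. On the range of the tracker, the map $z\mapsto(x_0-z)/r_0$ has the property required of $\nu$.

Second, restart the rounding rule in each interval, with the constant threshold $2\sqrt{n_k\log n_k}$. The intervals grow geometrically, so the total rounding error is surely $O(\sqrt{t\log t})$. For large $c$ the strategy is legal, as before.

*The regret.* By the maximal form of Azuma's inequality, the probability of any replacement in interval $k$ is at most $|A|n_k^{-2}$. At a cost of $O(1/n_k)$, we may compute the payoff in this interval as if no replacements were made.

Condition on everything that precedes the draw of $Y_k$. By Eq. (6), $\pi z_t$ is a function of the past states and does not depend on $Y_k$. The same is then true of $\pi e_t$, of $\pi g(q_t)$, and hence of the distribution of the signal in round $t$. By induction, the sequence of states and signals in the interval is independent of $Y_k$.

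The deviation $\xi_t$ is a function of $Y_k$ with mean zero. Therefore $\mathbb Ef(J_{p_t}\xi_t,b_t)=0$. The corrections $e_t-e_{t-1}$ cost $O(\sqrt{T\log T})$ in total, and Theorem 1 holds along every realized sequence of states. This gives the bound. □

**Remark 1.** The proof of Lemma 5 gives positive regret whenever $g(K)=Q$. It needs neither solidity nor a small tolerance. Taking $\mathbf C$ injective shows that *every* legal set that permits no-regret in all decision problems contains the skeleton of its convex hull. If the adversary observes the actions, it must be convex.

### 5.3 General legal sets

Tracking is the only way to obtain no-regret in all decision problems. The next theorem assumes nothing about the size or regularity of $K$. Since such a set may contain no empirical frequency at all, legality is required up to a vanishing error.

**Theorem 5.** *For a non-empty compact $K\subseteq\Delta(A)$ the following are equivalent.*

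*(i) Every decision problem has a strategy such that, along every sequence of states, $\mathbb E\operatorname{dist}(\bar a^T,K)\to0$ and $\limsup_T\mathbb ER_T\le0$.*

*(ii) There is a randomized procedure that reads points $p_1,p_2,\ldots$ of the relative interior of $\operatorname{conv}K$ and answers each $p_t$ with $q_t\in\Delta(A)$, so that $\mathbb Eq_t=p_t$ and, almost surely, $\frac1t\sum_{s\le t}q_s\in K$ for all $t$.*

*(iii) Every decision problem has a strategy with $\operatorname{dist}(\bar a^T,K)\le cT^{-1/2}$ almost surely and $\mathbb ER_T\le cT^{-1/2}$, for a constant $c$ and every sequence of states.*

*Proof.* Clearly (iii) implies (i). Assume (ii). Apply Theorem 1 on $\operatorname{conv}K$, and mix its $t$-th output with a fixed relative interior point, giving the latter weight $1/t$. Feed the result to the procedure and apply Lemma 2. This gives (iii).

Assume (i), and fix its strategy for $B=\{0,1\}^A$ and $f(a,b)=b(a)$. For each $k$ there is a finite sequence of states after which, along every continuation, $\mathbb ER_T$ and $\mathbb E\operatorname{dist}(\bar a^T,K)$ are always at most $1/k$. Otherwise repeated extensions would produce an infinite sequence that contradicts (i). Continue this prefix with blocks of $T_k$ rounds, where $T_k$ exceeds $k$ times its length.

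Given inputs $p_1,p_2,\ldots$, choose the states in block $j$ as follows. Let $y_t$ be the sum of $p_j-\mathbb E\mathbb 1_{a_s}$ over the rounds $s\le t$ of the block. It is determined by the states before round $t$. Let $b_t$ be the indicator of its positive coordinates. Then $b_t$ is a subgradient at $y_t$ of $\Psi(y)=\sum_a\max\{y(a),0\}$, so
$$\langle b_t,y_t-y_{t-1}\rangle\ge\Psi(y_t)-\Psi(y_{t-1}),$$
where $y=0$ at the start of the block.

Let $q^k_j$ be the empirical frequency of the actions in block $j$. Let $D^k_j(p)$ be the expected cumulative regret with respect to $p$ at the end of that block, divided by $T_k$. Summing over the block gives
$$D^k_j(p_j)\ge D^k_{j-1}(p_j)+\tfrac12\|p_j-\mathbb Eq^k_j\|_1.\tag{7}$$

The function $D^k_j$ is affine and is at most $(j+1)/k$ on $\operatorname{conv}K$. We claim that it tends to zero there as $k\to\infty$. This is clear for $j=0$. If it holds for $j-1$, Eq. (7) gives $D^k_j(p_j)\to0$ and $\mathbb Eq^k_j\to p_j$. Since $p_j$ is a relative interior point, the claim follows for $j$.

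Take the weak limit of the law of $(q^k_1,\dots,q^k_j)$ along a fixed free ultrafilter. This limit depends only on $p_1,\dots,p_j$, and the limits for different $j$ are consistent. Their successive conditional distributions define a procedure. Its answers have means $p_j$, and their running averages have expected distance zero from $K$. □

**Remark 2.** Suppose that $K$ contains all the pure actions. As the inputs in (ii) approach pure actions, the answers must approach the same actions in probability. Hence $K$ contains every rational point, and $K=\Delta(A)$. A simplex with a hole in its middle therefore does not permit no-regret, although it contains all its edges when $|A|\ge3$. So the tolerance in Theorem 2(i) cannot be arbitrary.

## 6 Conclusions and Open Problems

### 6.1 Contributions

For tight polyhedral constraints we have answered both parts of the question of Du and Lehrer. The DM can compete with all legal stationary strategies exactly when the shape contains the edges of its hull. If the shape is merely connected, he can compete with a copy of the hull shrunk by a fraction of order $\lambda$, and the resulting regret is of optimal order. Up to a margin, the edge criterion extends to all shapes, and it moves to higher-dimensional faces as the adversary learns more about the play.

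### 6.2 Open Problems

**The critical tolerance.** For loose constraints, Theorem 5 is exact but not explicit, and we have only a necessary geometric condition. What is the largest tolerance at which a given shape permits no-regret?

**The margin.** Theorems 3 and 4(ii) leave open the shapes that contain the relevant skeleton but no neighborhood of it. Which further condition decides these cases?

## References

[1] Anderson, R. D. and V. L. Klee (1952), "Convex Functions and Upper Semi-Continuous Collections", *Duke Mathematical Journal*, **19**, 349-357.

[2] Asplund, E. (1963), "A $k$-Extreme Point is the Limit of $k$-Exposed Points", *Israel Journal of Mathematics*, **1**, 161-162.

[3] Bernstein, A. and N. Shimkin (2015), "Response-Based Approachability with Applications to Generalized No-Regret Problems", *Journal of Machine Learning Research*, **16**, 747-773.

[4] Blackwell, D. (1956), "An Analog of the Minimax Theorem for Vector Payoffs", *Pacific Journal of Mathematics*, **6**, 1-8.

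[5] Castiglioni, M., A. Celli, A. Marchesi, G. Romano and N. Gatti (2022), "A Unifying Framework for Online Optimization with Long-Term Constraints", *NeurIPS*.

[6] Du, Y. and E. Lehrer (2020), "Constrained No-Regret Learning", *manuscript*, January 12.

[7] Ewald, G., D. G. Larman and C. A. Rogers (1970), "The Directions of the Line Segments and of the $r$-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space", *Mathematika*, **17**, 1-20.

[8] Fournier, G., E. Kuperwasser, O. Munk, E. Solan and A. Weinbaum (2017), "Approachability with Constraints", arXiv:1712.00781.

[9] Gandhi, R., S. Khuller, S. Parthasarathy and A. Srinivasan (2006), "Dependent Rounding and its Applications to Approximation Algorithms", *Journal of the ACM*, **53**, 324-360.

[10] Gromov, M. (1986), "Partial Differential Relations", *Springer*.

[11] Hannan, J. (1957), "Approximation to Bayes Risk in Repeated Play", in *Contributions to the Theory of Games*, **3**, 97-139.

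[12] Hou, T.-F. (1971), "Approachability in a Two-Person Game", *Annals of Mathematical Statistics*, **42**, 735-744.

[13] Larman, D. G. and C. A. Rogers (1970), "Paths in the One-Skeleton of a Convex Body", *Mathematika*, **17**, 293-314.

[14] Mannor, S., J. Tsitsiklis and J. Yu (2009), "Online Learning with Sample Path Constraints", *Journal of Machine Learning Research*, **10**, 569-590.

[15] Schneider, R. (2014), "Convex Bodies: The Brunn–Minkowski Theory", second edition, *Cambridge University Press*.

[16] Spinat, X. (2002), "A Necessary and Sufficient Condition for Approachability", *Mathematics of Operations Research*, **27**, 31-44.

[17] Zinkevich, M. (2003), "Online Convex Programming and Generalized Infinitesimal Gradient Ascent", *ICML*, 928-936.

## 7 Appendix

**Proof of Lemma 1.** Let $\Sigma_p$ be the covariance matrix of $\mathbf C_a$ when $a$ is drawn from $p$. If $\mathbf Cp=\mathbf w$, then $\Sigma_p$ is invertible. Otherwise the columns in the support of $p$ would lie in a hyperplane, and by Carathéodory's theorem $\mathbf w$ would be in the convex hull of $L$ of them. By compactness, $\Sigma_p^{-1}$ exists and is uniformly bounded when $\mathbf Cp$ is close enough to $\mathbf w$. Define
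$$(J_py)(a)=p(a)\big\langle\Sigma_p^{-1}y,\ \mathbf C_a-\mathbf Cp\big\rangle.$$
These coordinates sum to zero, and $\mathbf CJ_py=y$. For $|y|$ below a uniform bound, the inner product is at most $1$ in absolute value, so $p+J_py\ge0$. The norm bound follows by taking $|y|=r$ and using linearity. □

**Proof of Lemma 2.** The coordinates of $Z_t$ sum to zero. A coordinate can increase in round $t$ only if it is at most $\theta_t$. Hence all coordinates are at most $\theta_t+1$, which gives the first claim.

Let $\theta_t=\sqrt t$, and let $\alpha_t$ be the probability of a replacement in round $t$. For the drawn action $a$, the quantity $\langle Z_{t-1},\mathbb 1_a-q_t\rangle$ has mean zero. A replacement lowers it by at least $\sqrt t$. Therefore
$$\mathbb E|Z_t|^2\le\mathbb E|Z_{t-1}|^2+2-2\sqrt t\,\alpha_t.$$
It follows that $\sum_{s\le t}\sqrt s\,\alpha_s\le t$, and so $\sum_{t/2<s\le t}\alpha_s\le\sqrt{2t}$. Summing over $t=T,T/2,T/4,\ldots$ gives at most $5\sqrt T$. □

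**Proof of Lemma 4.** Let $v_1,\dots,v_n$ be the vertices of $P$, and join each $v_j$ to $v_{j+1}$ by a polygonal path in $Q$. For a distribution $\mu$ on the vertices define a tour $\Gamma_\mu:[0,1]\to Q$. It visits the vertices in order, waits at $v_j$ for time $(1-\delta)\mu(v_j)$, and traverses each path at constant speed in time $\delta/(n-1)$. Then
$$\int_0^1\Gamma_\mu(\omega)\,d\omega=(1-\delta)\beta(\mu)+\delta x^*,$$
where $x^*\in P$ is the average of the means of the paths.

Changing $\mu$ to $\mu'$ shifts each departure time by at most $\|\mu-\mu'\|_1$. Hence $|\Gamma_\mu-\Gamma_{\mu'}|\le c'\|\mu-\mu'\|_1/\delta$ everywhere, with $c'$ depending only on the paths.

Write each input as $(1-\delta)\beta(\cdot)+\delta x^*$ for some distribution on the vertices, and let $\mu_t$ be the average of the first $t$ distributions. Draw $\omega$ once, uniformly from $[0,1]$, and output $z_t=\Gamma_{\mu_t}(\omega)$. Its mean is the average input, and $|\xi_t|\le2c'/\delta+2$. □

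**Proof of Lemma 5.** Let $h$ be affine and non-negative on $P$, vanishing there exactly on $F$. Put $y=\pi x_0$ and
$$H(x)=h(x)+|\pi x-y|.$$
On $P$, this function is non-negative and vanishes exactly on $I$. Write $I=[v,u]$. Let $d$ be a unit vector pointing from $v$ to $u$, arbitrary if $v=u$, and let $\ell(x)=\langle d,x\rangle$. For a number $\eta\in[0,1]$ chosen below, use the payoff in Eq. (5) with
$$B=\big\{-\nabla h\pm\eta d+\pi\omega;\ \omega\in\{-1,1\}^L\big\}.$$
The constant $c_1$ can be taken independent of $\eta$ and $\lambda$.

*The adversary.* The vector $\pi g(a)$ is an affine function of the distribution of the signal. So the adversary has a bounded estimate $\hat g_t\in N^\perp$ whose conditional mean is $\pi g(a_t)$. He applies Theorem 1 on the unit ball of $N^\perp$ to the vectors $y-\hat g_t$, and obtains points $\zeta_t$. The estimation errors are bounded martingale differences, so
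$$\mathbb E\sum_{s\le t}\langle\zeta_s,y-\pi g(a_s)\rangle\ge t\,\mathbb E|y-\pi g_t|-O(\sqrt t).$$
He draws $b_t\in B$ with conditional mean $-\nabla h+\chi_t\eta d+\zeta_t$, where the signs $\chi_t$ are deterministic. For an oblivious adversary $\pi=0$, and this is a fixed sequence of two states.

Since $I\subseteq\operatorname{conv}g(K)$, for every $x\in I$,
$$\frac{\mathbb ER_t}{c_1\lambda}\ge\mathbb E\Big[H(g_t)+\frac\eta t\sum_{s\le t}\chi_s\,\ell\big(x-g(a_s)\big)\Big]-O(t^{-1/2}).\tag{8}$$
If $I$ is a point, then $H$ has a positive minimum on $Q$. Taking $\eta=0$ gives $\rho(\lambda)=\Omega(\lambda)$, which suffices.

*The gap.* Now let $I$ be a segment. Since $Q$ is closed, some point $x^*$ of the relative interior of $I$ is not in $Q$. By compactness there is $\gamma\in(0,1)$ such that
$$\ell(v)+2\gamma\le\ell(x^*)\le\ell(u)-2\gamma,$$
and $H\ge\gamma$ at all points of $Q$ in the strip $\{|\ell(x-x^*)|\le\gamma\}$. Again by compactness, for all small $\eta>0$ and all $x\in P$,
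$$H(x)+\eta\ell(x-v)\ge-\frac{\eta\gamma}{20},\qquad H(x)+\eta\ell(u-x)\ge-\frac{\eta\gamma}{20}.\tag{9}$$

Let $M=\lceil40/\gamma\rceil$, and take times $T_k$ with $T_{k+1}/T_k\to\infty$. Put $\chi_t=1$ when $T_k<t\le MT_k$ for some $k$, and $\chi_t=-1$ otherwise.

Suppose that a legal strategy has $\limsup_t\mathbb ER_t<c_1\lambda\eta\gamma/20$. Let $T=T_k$ with $k$ large. Only $o(T)$ rounds before $T$ have sign $1$. So for $T\le t\le MT$ and $x\in I$, Eq. (8) gives
$$\mathbb E\Big[H(g_t)+\eta\ell(x-g_t)-\frac{2\eta T}t\ell(x-g_T)\Big]\le\frac{\eta\gamma}{20}.\tag{10}$$

*The crossing.* Take $t=T$ and $x=v$ in Eq. (10). With Eq. (9), Markov's inequality gives $\mathbb P(\ell(g_T-v)\ge\gamma)\le1/10$. Next take $t=MT$ and $x=u$. The last term on the left is at most $4\eta/M\le\eta\gamma/10$ in absolute value, so $\mathbb P(\ell(u-g_{MT})\ge\gamma)\le1/5$.

Hence $g_t$ crosses the strip during $[T,MT]$ with probability at least $1/2$. Its steps have length at most $c_2/(\lambda T)$, where $c_2$ depends only on $\mathbf C$. For large $T$, a crossing therefore spends at least $\gamma\lambda T/c_2$ rounds in the strip, and
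$$\sum_{T<t\le MT}\mathbb EH(g_t)\ge\frac{\gamma^2\lambda T}{2c_2}.$$
On the other hand, Eq. (10) gives $\mathbb EH(g_t)\le7\eta$, so the sum is at most $7\eta MT$.

Take $\eta=c_3\lambda$, where $c_3<\gamma^2/(14c_2M)$ is small enough that $\eta\le1$ and Eq. (9) holds for all $\lambda\le r$. The two bounds then contradict each other. Therefore $\rho(\lambda)\ge c_1c_3\gamma\lambda^2/20$. □

**Proof of Lemma 7.** Replace $P$ by its smallest face containing $m$. This face contains $v$ and $u$, and its skeleton is part of that of $P$. Translate so that $m=0$, and work in the span of the face, of dimension $d\le L$. Then $0$ is an interior point and $u=-v$. If $d\le1$, then $P=[v,u]=D$ and the claim is clear. Assume $d\ge2$.

*A cap inside $D$.* Let $\varphi$ be the centroid of the polar body $P^\circ$. Reflecting a $d$-dimensional convex body in its centroid and shrinking it by the factor $d$ maps it into itself [15]. Thus $((d+1)\varphi-\psi)/d\in P^\circ$ for all $\psi\in P^\circ$. If $x\in P$ and $\langle\varphi,x\rangle\ge-2$, it follows that
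$$\langle\psi,-x\rangle\le d-(d+1)\langle\varphi,x\rangle\le3L+2\qquad\text{for all }\psi\in P^\circ.$$
Hence $-x\in(3L+2)P$. So $D$ contains the cap $\{x\in P;\ \langle\varphi,x\rangle\ge-2\}$. Since $\varphi\in P^\circ$ and $u=-v$, the value of $\varphi$ at both $v$ and $u$ is at least $-1$.

*A route inside the cap.* Let $F(\psi)$ be the face on which $\langle\psi,\cdot\rangle$ is maximal. It is the subdifferential of the support function of $P$ at $\psi$. For a finite convex function on $\mathbb R^d$, the points at which the subdifferential has dimension at least two form a set $\Sigma$ of $\sigma$-finite $(d-2)$-dimensional Hausdorff measure [1].

Choose $\varphi'\notin\Sigma$ that differs from $\varphi$ by at most $1/4$ on $P$. The cone over $\Sigma$ with apex $\varphi'$ is Lebesgue null. Thus the segment $[\psi,\varphi']$ avoids $\Sigma$ for almost every $\psi$.

The extreme point $v$ is a limit of exposed points [2], and $F$ is upper semicontinuous. We can therefore choose such a $\psi$ for which $F(\psi)$ is within $\eta$ of $v$ and $\langle\varphi',\cdot\rangle\ge-3/2$ on $F(\psi)$. Consider
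$$\Gamma_v=\bigcup_{0\le s\le1}F\big((1-s)\psi+s\varphi'\big)\subseteq\operatorname{skel}(P).$$
This set is connected, because $F$ is upper semicontinuous with non-empty convex values. For $s>0$, a maximizer of $(1-s)\psi+s\varphi'$ has a $\varphi'$-value at least that of any maximizer of $\psi$. Hence $\Gamma_v$ lies in the cap.

Construct $\Gamma_u$ in the same way. Both sets contain $F(\varphi')$, so their union is a connected subset of $D\cap\operatorname{skel}(P)$ that comes within $\eta$ of both $v$ and $u$. Any two points of a connected set are joined in it by a finite chain with steps at most $\eta$. Adding $v$ and $u$ at the ends completes the proof. □
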